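# More Is Never Less: Monotonic Data Fusion with Unknown False Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding a data source can make fused data worse. Dong, Saha and Srivastava sought a fusion model that avoids this without knowing how false values are distributed, and proposed POPACCU. We work in their setting: sources are independent, have known accuracies, and draw false values from one shared, unknown distribution. We show that POPACCU is not monotonic, and that every monotonic model must sometimes let one source overrule an arbitrarily large unanimous crowd.

Nevertheless, monotonicity is compatible with fast convergence to the truth. We construct a randomized, near-linear-time model whose error probability never increases when a source is added, however inaccurate that source is. Its error is at most $n^{O(\log n)}(\mathrm{err}^*)^{c}$. Here $n$ counts the sources that provide the truth more often than any particular false value, $\mathrm{err}^*$ is the least error achievable on those sources by a rule that knows the false-value distribution up to the names of the values, and $c$ is a small absolute constant. We also show that the problem becomes impossible if only the ranking of the accuracies is known, or if sources of accuracy below $1/2$ have individual false-value distributions.

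## 1. INTRODUCTION

### 1.1 Motivation

Dong, Saha and Srivastava [5] observed that fusing more sources can produce fewer correct values. This raises a basic question. Is the loss a defect of particular fusion models, or is it unavoidable?

If the distribution of false values is known, the loss is avoidable: the Bayes rule can always ignore an extra source, so it is never hurt by one. But that distribution varies between data items and is rarely known. The authors of [5] therefore wanted a model that is *monotonic* and needs no prior knowledge of it. Their Theorem 3.4 states that POPACCU is such a model. The statement is incorrect.

**EXAMPLE 1.1.** *Take sources of accuracy $.4$ and ten equally popular false values. Each source provides the truth with probability $.4$ and each false value with probability $.06$, so it is "good" in the sense of [5]. On one source, POPACCU has accuracy $.4$.*

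*On three sources, it gives a value with $c$ votes the confidence $c\ln\frac{.4}{.6}-c\ln c-(3-c)\ln(3-c)$. This is larger for $c=1$ than for $c=2$, so a two-to-one split is decided for the minority. With three-way ties broken at random, the accuracy is*

$$.4^3+3\cdot .4\cdot .6^2\,(.1+.9/3)=.2368.$$ □

The argument in [5] tracks an expected log-likelihood ratio. Growth of this expectation does not imply growth of the probability that the truth wins.

### 1.2 Challenges

Always following the most accurate source is monotonic, but it never improves on that source. The difficulty is to be monotonic and also learn from the crowd.

First, a new source may carry no information. Any weight given to it then adds noise, and we cannot tell in advance when this is so. Second, there are no labels with which to test whether a change helped. Third, once the error is exponentially small, even an exponentially rare new mistake can violate monotonicity.

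### 1.3 Our contributions

Throughout, sources are independent and have known accuracies. Except where stated, they share one unknown false-value distribution.

First, we prove that every monotonic model must follow the best source on a large class of inputs. We derive three impossibility results from this phenomenon (Section 3).

Second, we construct MONOFUSE (Section 4), a randomized model that is exactly monotonic for every false-value distribution and all accuracies in $(0,1)$. Unlike [5], we do not require the added source to be good.

Third, we prove that on the good sources its error exponent is within a constant factor of the best possible, up to an additive $O(\log^2 n)$. The comparison is with rules that know the false-value distribution up to the names of the values (Sections 5 and 6).

The constants are far from practical. Our purpose is to determine what fusion can achieve, and we report no experiments.

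## 2. PROBLEM DEFINITION

Values come from a countably infinite set. An *instance* consists of a true value $t$ and a distribution $\pi$ on the other values. Let $p=\max_v\pi(v)$. A source of accuracy $a\in(0,1)$ provides $t$ with probability $a$, and otherwise provides a draw from $\pi$. Sources are independent. A source is *good* if $a>(1-a)p$.

A *fusion model* $F$ is a randomized rule that reads the accuracies and the provided values, and returns one of those values. It is told nothing about $t$ or $\pi$. We write $\mathrm{err}_F(S)$ for its probability of not returning $t$ on a nonempty set $S$ of sources.

**DEFINITION 2.1 (MONOTONICITY).** *A model $F$ is* monotonic *if $\mathrm{err}_F(S')\le \mathrm{err}_F(S)$ for every instance and all $S\subseteq S'$. It is* weakly monotonic *if this holds whenever all sources in $S'$ are good.* □

The weak notion is that of [5]. Our negative results assume only the weak notion, and our construction satisfies the strong one.

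**DEFINITION 2.2 (BENCHMARK).** *For a given instance, $\mathrm{err}^*(S)$ is the infimum of the error on $S$ over all rules that commute with renaming of the values. The rule may be tailored to the instance.* □

This benchmark covers VOTE, ACCU and POPACCU, even when they are applied to the best subset of $S$ chosen with knowledge of $\pi$.

## 3. PROPERTIES OF MONOTONIC MODELS

**THEOREM 3.1.** *Let $F$ be weakly monotonic and let $m\ge1$ be an integer. Put $\rho_i=ma_i/(1-a_i)$. Suppose that $\rho_i\ge1$ for all $i\ge2$ and that $\rho_1>\prod_{i\ge2}\rho_i$. Then $F$ returns the value of source 1 on every input with at most $m+1$ distinct values.* □

PROOF. Fix a set $\mathcal U$ of $m+1$ values containing those of the input. For $t\in\mathcal U$, let $\pi_t$ be uniform on $\mathcal U\setminus\{t\}$. Moving an arbitrarily small part of its mass uniformly outside $\mathcal U$ makes every source good. Weak monotonicity then gives accuracy at least $a_1$. By continuity, the same holds for $(t,\pi_t)$.

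Now draw $t$ uniformly from $\mathcal U$. Every input $x$ over $\mathcal U$ has positive probability, and the posterior of $t$ is proportional to $\prod_{i:x_i=t}\rho_i$. Its unique maximizer is $x_1$. So returning $x_1$ is the only rule whose average accuracy reaches $a_1$. □

For example, a source of accuracy $.11$ must prevail over any number of unanimous sources of accuracy $.1$. This rules out every weighted vote that gives the latter a fixed positive weight.

**THEOREM 3.2.** *Let $F$ be weakly monotonic.*

1. *On at most $m$ good sources of accuracy $1/(m+1)$, its accuracy is at most $1/(m+1)$.*
2. *If $F$ uses only the ranking of the accuracies, then on sources with distinct accuracies it always follows the best source.*
3. *Suppose $F$ stays weakly monotonic when each source has its own false-value distribution. Then on any number of good sources with accuracies below $1/2$, its accuracy is at most $1/2$.* □

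PROOF. (1) Add a source of accuracy $a_0>1/(m+1)$. At most $m+1$ values can appear, so by Theorem 3.1 the accuracy becomes $a_0$. It was therefore at most $a_0$ before. Let $a_0\downarrow1/(m+1)$.

(2) For $n$ sources, apply Theorem 3.1 with $m\ge n$, $a_1=.9$, and the other accuracies distinct and slightly above $1/(m+1)$.

(3) Add a source 0 of accuracy $a_0>1/2$. Fix an input, let $y$ be the value of source 0, and choose a value $z$ not in the input. Consider two instances, with truths $y$ and $z$. In both, source 0 provides only $y$ or $z$. In both, source $i\ge1$ provides $y$ and $z$ with probability $a_i$ each, and spreads the remaining $1-2a_i$ uniformly over a large set that includes the other values of the input.

These instances are limits of instances with good sources, so $F$ has accuracy at least $a_0$ in both. Sources $i\ge1$ have the same law in both. Hence following source 0 is the only way to reach average accuracy $a_0$, and $F$ returns $y$. The input was arbitrary, so $F$ always follows source 0. Let $a_0\downarrow1/2$ as in (1). □

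On the $m$ sources in part (1), with sufficiently diffuse false values, the accuracy of VOTE tends to $1-2/e$ as $m\to\infty$. So monotonicity has a real cost on small crowds. In particular, no weakly monotonic model satisfies $\mathrm{err}_F\le(\mathrm{err}^*)^c$ for a fixed $c>0$.

## 4. A MONOTONIC FUSION MODEL

### 4.1 Overview

Whatever $\pi$ is, we know how many votes the truth should receive. A value that receives far fewer has a *shortfall*. A group of sources issues a *certificate* for its plurality winner when every other value has a large shortfall.

Certificates drive the error down, but each new group can issue a false one. We pay for this risk with a *duel*, which occasionally replaces the best source's value by the second best's. The duel has a nonnegative net gain, and we hold it slightly more often whenever a source is added or improved. Holding back some accuracy to pay for later mistakes is an idea from monotone learning [3].

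By Theorem 3.1, the gain available to the duel can be zero or arbitrarily small. False certificates must then be correspondingly rare. We arrange this with *witnesses*. Among $N$ distinct false values, one has popularity at most $1/N$. Thus observed diversity shows that the duel has something to gain, and we allow a certificate only as much strength as that diversity supports.

### 4.2 The model

Sort the sources so that $a_1\ge\dots\ge a_n$, and let $x_i$ be their values. Put $\beta=1-a_1$.

For $k=1,2,4,\dots$, *group $k$* consists of the $5k$ sources with ranks $5k-2,\dots,10k-3$. An incomplete group is ignored. All sums and products over groups range over complete groups. In order of rank, group $k$ contains:

- $k$ certificate voters;
- $k$ duel voters;
- $k$ certificate witnesses;
- $2k$ duel witnesses.

Let $\alpha_k=a_{7k-3}$. The group's voters have accuracy at least $\alpha_k$, and its witnesses have accuracy at most $\alpha_k$. Table 1 defines the parameters, with $x_+=\max\{x,0\}$.

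**Table 1: Parameters of group $k$.**

| Notation | Definition |
|---|---|
| $\mu_k$ | $k\min\{\alpha_k,3/4\}$ |
| $\omega_k$ | $\max\{1,-\ln(12(1-\alpha_k))\}$ |
| $\tau_k,\ \delta_k$ | $12\ln(16k),\ \ (16k)^{-5}$ |
| $\psi_k(x)$ | $\omega_k\min\{x_+^2,\,k/32\}$ |
| $s_k(c)$ (shortfall of $c$ votes) | $\psi_k(\sqrt{\mu_k}-\sqrt c)$ |
| $\Lambda_k(q)$ | $\psi_k\big(\tfrac12(\sqrt{\mu_k}-\sqrt{(k-\mu_k)q})\big)$ |
| $b_k(N)$ | $(\Lambda_k(1/N)-\tau_k)_+/32$ |
| $r_k$ | $\frac1{8k}\big(1+\frac{\sigma_k}{10k}\big)$, where $\sigma_k$ is the sum of the accuracies in groups $j\le k$ |

Since $\sigma_k<10k$, we have $r_k\le1/(4k)$ and $\sum_k r_k\le1/2$.

**Algorithm MONOFUSE.**

1. Draw $u$ uniformly from $(0,\beta)$ and put $L=\ln(1/u)$. Independently *keep* each witness of accuracy $a$ with probability $\min\{1,1/(4(1-a))\}$.

2. *Certificates.* In each group $k$, let $y_k$ be the plurality value of the certificate voters, with ties broken by rank. Let $c$ be the largest vote count of any other value, or $0$ if there is none. Let $K$ be the number of distinct values among the kept certificate witnesses, and put $D_k=\max\{1,K-1\}$. Define
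$$h_k=\tfrac1{32}\big(\min\{s_k(c),\Lambda_k(1/D_k)\}-\tau_k\big)_+,\qquad T(v)=\sum_{k:\,y_k=v}h_k .$$

3. *Duel.* Choose group $k$ with probability $r_k$, and no group with the remaining probability. If $k$ is chosen, let $N$ be one plus the number of distinct values outside $\{x_1,x_2\}$ among its kept duel witnesses. Call $N$ *$k$-sufficient* if
$$b_k(N)>0\quad\text{and}\quad\sum_{j\le k}b_j(N)\ge L .$$
Let $U=\sum_{j\le k}s_j(c_j)$, where $c_j$ counts the duel voters of group $j$ that provide $x_1$. If $N$ is $k$-sufficient, $x_2$ wins with probability $\min\{1,e^{(U-32L-\tau_k)/2}\}$. In all other cases $x_1$ wins.

4. *Lottery.* Give the duel's winner weight $1$. Give each value $v$ the additional weight $w(v)=(ue^{T(v)}-1)_+$. Return a value with probability proportional to its weight.

The algorithm returns a provided value and uses $O(n\log n)$ comparisons and real-number operations. We write $\mathrm{err}$ for its error.

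**THEOREM 4.1.** *There is an absolute constant $C$ such that the following hold for every instance and every set $S$ of sources.*

1. *Adding any source, or raising the accuracy of any source, does not increase $\mathrm{err}(S)$.*
2. *If $G\subseteq S$ consists of $n\ge1$ good sources, then*
$$\mathrm{err}(S)\le e^{C\ln^2(2n)}\,\mathrm{err}^*(G)^{c},\qquad c=10^{-6}.$$
3. *If $n$ of the sources satisfy $a-(1-a)p\ge\zeta>0$, then $\mathrm{err}(S)\le\exp(-c\,\zeta^2n+C\ln^2(2n))$.* □

We first record three elementary facts.

**LEMMA 4.2.** *Let $q\in[0,1]$.*

1. *If $\alpha_k\ge3/4$, then $\Lambda_k(q)=\omega_kk/32$, so the group's witnesses have no effect. If $\alpha_k<3/4$, then $\omega_k=1$, and each witness is kept and false with probability exactly $1/4$. That probability is always at most $1/4$.*
2. *As functions of $\alpha_k\in(0,1-u]$, both $s_k(c)$ and $\Lambda_k(q)$ are nondecreasing and $(k/u)$-Lipschitz.*
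3. *If $b_k(N)>0$, then $\alpha_k\ge1/(2k)$.* □

PROOF. (1) We have $((\sqrt3-1)/4)^2>1/32$. If $\alpha_k\ge3/4$, then also $\alpha_j\ge3/4$ for all $j\le k$, so sufficiency does not depend on $N$. The rest follows from the definitions.

(2) Below $3/4$, only $\mu_k$ varies. The derivatives with respect to $\mu_k$ are at most $1$ and $(1+\sqrt3)/4$, respectively. Above $3/4$, only $\omega_k$ varies, with slope at most $1/(1-\alpha_k)\le1/u$.

(3) If $\alpha_k<3/4$, then $1<\tau_k<\Lambda_k(1/N)\le k\alpha_k/4$. □

## 5. ERROR ESTIMATION

Fix an instance and a value of $u\in(0,1)$. Nothing in this section assumes that sources are good.

Write $h_k=X_k+Y_k$, where $X_k=h_k$ if $y_k=t$ and $Y_k=h_k$ otherwise. Define

$$X=\sum_kX_k,\qquad Y=\sum_kY_k,\qquad \theta_k=\mathbb E e^{-h_k},\qquad\Theta=\prod_k\theta_k=\mathbb Ee^{-X-Y}.$$

None of these depends on $u$. Put $M=1+w(t)=\max\{1,ue^X\}$ and $Z=\sum_{v\ne t}w(v)$. Since $u<1$, we have $Z\le u(e^Y-1)$, and $Z=0$ unless $Y>L$. Hence

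$$M+Z\le e^{X+Y},\qquad Z/M\le e^{Y-X}\mathbf 1_{\{Y>L\}}.\tag{1}$$

Let $\varepsilon$ be the probability that the duel's winner is false. The duel and the certificates use disjoint sources, so the error for this $u$ is

$$\mathrm{err}_u=\mathbb E\,\frac{\varepsilon+Z}{M+Z}.\tag{2}$$

### 5.1 One group

For a sum $B$ of independent indicators with mean $\nu$, the Chernoff bound gives $\Pr(B\ge x)\le e^{-\nu}(e\nu/x)^x$ for $x\ge\nu$. The same expression bounds $\Pr(B\le x)$ for $x\le\nu$. In both cases it is at most $e^{-(\sqrt x-\sqrt\nu)^2}$.

**LEMMA 5.1.** *Take $k$ independent voters with accuracies $a_i\in[\alpha_k,1]$, and let $c_v$ be their vote counts.*

1. *For $s>0$, $\Pr(s_k(c_t)\ge s)\le e^{-s}$.*
2. *For $q\in(0,1]$, put $\nu=q\sum_i(1-a_i)$ and $J=\psi_k(\frac12(\sqrt{\mu_k}-\sqrt\nu))$. Then $J\ge\Lambda_k(q)$. Except with probability $4ke^{-J/2}$, every false $v$ with $\pi(v)\le q$ has $c_v<c_t$ and $s_k(c_v)\ge J$.* □

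PROOF. We have $J\ge\Lambda_k(q)$ because $\sum_i(1-a_i)\le k-\mu_k$.

Suppose $\omega_k>1$. Then $\mu_k=3k/4$ and $J=\omega_kk/32$. More than $k/4$ votes are false with probability at most $(4e(1-\alpha_k))^{k/4}\le e^{-\omega_kk/4}$. Outside this event, $s_k(c_t)=0$, and every false $v$ has $c_v\le k/4<c_t$ and $s_k(c_v)=J$. Since shortfalls never exceed $\omega_kk/32$, both claims follow.

Suppose $\omega_k=1$. Claim (1) is the Chernoff bound, as $\mathbb Ec_t\ge\mu_k$. For (2), we may assume $J\ge1$. Put $z=\frac12(\sqrt{\mu_k}-\sqrt\nu)\ge1$ and $x=(\sqrt\nu+z)^2$. It suffices that $c_t>x$ and that $c_v\le x$ for all relevant $v$.

The first condition fails with probability at most $e^{-z^2}$. If $c_v>x$, then some voter $i$ provides $v$ and the others give it more than $x-1$ votes. Sum over $i$ and $v$, and use $\sqrt{x-1}\ge\sqrt x-1$. The total probability is at most $ke^{-(z-1)^2}\le ek\,e^{-z^2/2}$. Finally, $z^2\ge J$. □

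Let $W_k$ be the shortfall of $t$ among the certificate voters of group $k$. Put $\hat Y_k=\frac1{32}(W_k-\tau_k)_+\mathbf 1_{\{y_k\ne t\}}$. Then $Y_k\le\hat Y_k$, and $\hat Y_k$ does not depend on the witnesses.

**LEMMA 5.2.** *We have $\mathbb E[e^{3\hat Y_k};\hat Y_k>0]\le\delta_k\theta_k$. The same bound, with the unconditional $\theta_k$, holds after conditioning on a given certificate voter being right.* □

PROOF. Take $\nu$ and $J$ from Lemma 5.1 with $q=p$. That lemma gives $\Pr(y_k\ne t)\le4ke^{-J/2}$ and

$$\mathbb E[e^{6\hat Y_k};\hat Y_k>0]\le \frac{e^{-\tau_k}}{1-3/16}\le2e^{-\tau_k}.$$

By Cauchy–Schwarz,

$$\mathbb E[e^{3\hat Y_k};\hat Y_k>0]\le\sqrt{8k}\,(16k)^{-6}e^{-J/4}\le\tfrac12\delta_ke^{-J/4}.$$

Conditioning sets one accuracy to $1$, which does not decrease $J$. So this inequality still holds under conditioning.

It remains to show $\theta_k\ge\frac12e^{-J/4}$. Let $v$ be a most popular false value, so that $\mathbb Ec_v=\nu$ and $X_k\le s_k(c_v)/32$. If $\omega_k>1$, then $s_k(c_v)\le J$. Otherwise $s_k(c_v)\le8J+2(\sqrt{c_v}-\sqrt\nu)^2$, and the last square has mean at most $\mathrm{Var}(c_v)/\nu\le1$. Thus $\mathbb EX_k\le J/4+1/16$. By Jensen's inequality,

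$$\theta_k\ge\mathbb Ee^{-X_k}-\Pr(Y_k>0)\ge(e^{-1/16}-\delta_k/2)e^{-J/4}\ge\tfrac12e^{-J/4}.\qquad\square$$

### 5.2 False certificates

One probability controls both the risk from certificates and the gain from the duel. Draw $V$ from $\pi$. In each of $2k$ independent trials, with probability $1/4$, make a further draw from $\pi$. Let $N_k^*$ be the number of distinct values drawn, including $V$. Define

$$\kappa_k=\Pr(N_k^*\text{ is $k$-sufficient}).$$

Let $\mathcal F_k$ be the event that $Y>L$ and that $k$ is the largest group with $Y_k>0$.

**LEMMA 5.3.** *We have $\mathbb E[e^{Y-X};\mathcal F_k]\le2u^2\delta_k\kappa_k\Theta$. The same bound holds for $\mathbb E[e^{Y-X};\mathcal F_k\cap\{Y_m>0\}\mid\mathcal C]$, where $\mathcal C$ says that a given certificate voter of group $m$ is right, or that a given certificate witness of group $m$ is right and kept.* □

PROOF. Split $\mathcal F_k$ according to the set $B=\{j:Y_j>0\}$, whose largest element is $k$. For fixed $B$, let $\hat N$ be the number of distinct false values among the kept certificate witnesses of the groups in $B$, or $1$ if there are none.

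For $j\in B$ we have $D_j\le\hat N$, so $Y_j\le b_j(\hat N)$. Hence $\hat N$ is $k$-sufficient on this part of $\mathcal F_k$. Also $Y>L$ implies $e^Y\le u^2e^{3Y}$. The integrand is therefore at most

$$u^2\,\mathbf 1_{\{\hat N\ k\text{-sufficient}\}}\prod_{j\in B}e^{3\hat Y_j}\mathbf 1_{\{\hat Y_j>0\}}\prod_{j\notin B}e^{-h_j}.$$

These factors are independent. The groups in $B$ have fewer than $2k$ certificate witnesses, so $\hat N$ is stochastically at most $N_k^*$. Sufficiency is preserved when $N$ increases. By Lemma 5.2, the expectation is at most $u^2\kappa_k\Theta\prod_{j\in B}\delta_j$. Sum over $B$, using $\prod_j(1+\delta_j)\le2$.

In the conditional version, $m\in B$. Lemma 5.2 covers the case of a voter. In the case of a witness, conditioning only removes one possible false value from the count $\hat N$. □

Summing over $k$ in Lemma 5.3, and using $\mathbb Ee^{-X_k}\le\theta_k+\Pr(Y_k>0)\le(1+\delta_k)\theta_k$, we obtain

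$$\mathbb E[Z/M]\le u^2\Theta/2,\qquad\mathbb E[1/M]\le\min\{1,2\Theta/u\}.\tag{3}$$

### 5.3 The duel

Let $f_k(v)$ be the mean of $\min\{1,e^{(U-32L-\tau_k)/2}\}$ in duel $k$ when $x_1=v$. By Lemma 5.1(1), each of the $1+\log_2k$ independent terms of $U$ has $\mathbb Ee^{s_j(c_j)/2}\le2$ when $x_1=t$. Hence

$$f_k(t)\le2k\,u^{16}(16k)^{-6}\le u^2\delta_k.\tag{4}$$

The duel affects correctness only when exactly one of $x_1,x_2$ is true. In that case the false one is a draw $V$ from $\pi$. If $\alpha_k<3/4$, the pair $(V,N)$ has the law of $(V,N_k^*)$. If $\alpha_k\ge3/4$, the value of $N$ is irrelevant. So $\varepsilon=\beta-\sum_kr_kg_k$, where

$$g_k=\sum_{N\ k\text{-sufficient}}\mathbb E\big[\beta a_2f_k(V)-(1-\beta)(1-a_2)f_k(t);\ N_k^*=N\big].\tag{5}$$

**LEMMA 5.4.** *Let $u\le\beta$.*

1. *Every term of (5) is nonnegative, and $g_k\ge u\kappa_k/(16k^2)$.*
2. *Raise the accuracy of one source of group $m$ by $\Delta$, preserving the order. Use primes for the new quantities. Then $g_k'=g_k$ for $k<m$, and $g_k'\ge g_k-k\Delta u\delta_k\kappa_k'$ for $k\ge m$.* □

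PROOF. (1) Let $N$ be $k$-sufficient and let $v$ be false with $\pi(v)\le1/N$. Apply Lemma 5.1(2) with $q=1/N$ to each group $j\le k$ with $b_j(N)>0$. The failure probabilities sum to at most $\sum_j4je^{-\tau_j/2}<1/2$. If none fails, then

$$U\ge\sum_{j\le k:\,b_j(N)>0}\Lambda_j(1/N)\ge32L+\tau_k.$$

Thus $f_k(v)\ge1/2$.

Now condition on $N_k^*=N$ and on the number of draws, which is at most $2k+1\le3k$. The draws remain exchangeable, and at least one has popularity at most $1/N$. So $\pi(V)\le1/N$ with conditional probability at least $1/(3k)$. By Lemma 4.2(3), $a_2\ge1/(2k)$. Using (4), the term for $N$ is at least

$$\Pr(N_k^*=N)\Big(\frac{\beta}{12k^2}-u^2\delta_k\Big)\ge\Pr(N_k^*=N)\,\frac u{16k^2}.$$

(2) Duels with $k<m$ do not involve the source. Let $k\ge m$. Couple the votes so that the only possible change turns a false vote into $t$. By Lemma 4.2(2), the set of sufficient $N$ can only grow, and the new terms are nonnegative by (1). For false $v$, the probability $f_k(v)$ does not decrease.

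For $x_1=t$, the statistic $U$ increases by at most $k\Delta/u$. Hence

$$f_k'(t)-f_k(t)\le(k\Delta/u)f'_k(t)\le k\Delta u\delta_k.$$

Substitute this in (5). □

## 6. MONOTONICITY AND CONVERGENCE

### 6.1 Monotonicity

PROOF OF THEOREM 4.1(1). The error depends on $S$ only through its sorted list of accuracies. Adding a source amounts to appending a new last entry and then raising $a_1,a_2,\dots$ in turn, with the list sorted throughout. Raising one source's accuracy amounts to the second part alone. Sources in an incomplete group have no effect, so four operations remain. For the first three we fix $u\le\beta$.

The ratio in (2) is nonincreasing in $M$, and its derivative in $Z$ lies in $[0,1/M]$. Therefore, under any coupling with $X'\ge X$, and provided $\varepsilon'\le\varepsilon$, (1) gives

$$\mathrm{err}'_u-\mathrm{err}_u\le-(\varepsilon-\varepsilon')\Theta'+\mathbb E\frac{(Z'-Z)_+}{M'}.\tag{6}$$

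*I. Raising an accuracy in group $m$ by $\Delta$.* For $k\ge m$, we have $r_k'-r_k=\Delta/(80k^2)$. By Lemma 5.4 and $r_k\le1/(4k)$,

$$\varepsilon-\varepsilon'\ge\Delta u\sum_{k\ge m}\kappa_k'\Big(\frac1{1280k^4}-\frac{\delta_k}4\Big)\ge\Delta u\sum_{k\ge m}\frac{\kappa_k'}{2000k^4}.\tag{7}$$

Couple the certificate data so that they differ only on an event $\mathcal C$, which depends only on the improved source.

- For a certificate voter, a false vote becomes $t$ on $\mathcal C$, and $\Pr(\mathcal C)=\Delta$.
- For a certificate witness with $\alpha_m<3/4$, the kept false values have unchanged law. On $\mathcal C$, a discarded witness becomes kept and true. Here $\Pr(\mathcal C)\le4\Delta$, because $a/(4(1-a))$ has slope at most $4$ below $3/4$.
- In every other case, the improved source's value does not affect the certificates, and we take $\mathcal C=\emptyset$.

If $y_m=t$ before the change, this remains so. The runner-up's count does not increase, and $D_m$, $s_m$ and $\Lambda_m$ do not decrease. Hence $X'\ge X$.

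The only false value whose weight can increase is $y_m'$, and only when $Y_m'>0$ and $Y'>L$. On $\mathcal C$, the increase is at most $ue^{Y'}$. Off $\mathcal C$, Lemma 4.2(2) gives $0\le h_m'-h_m\le m\Delta/u$, so the increase is at most $(m\Delta/u)\,ue^{Y'}$. Thus

$$\frac{(Z'-Z)_+}{M'}\le\Big(\mathbf 1_{\mathcal C}+\frac{m\Delta}u\Big)e^{Y'-X'}\mathbf 1_{\{Y'>L,\ Y'_m>0\}}.$$

By Lemma 5.3, the mean of the right side is at most

$$\sum_{k\ge m}\Big(4\Delta+\frac{k\Delta}u\Big)2u^2\delta_k\kappa_k'\Theta'\le\Delta u\,\Theta'\sum_{k\ge m}10k\delta_k\kappa_k'.$$

Since $10k\delta_k<1/(2000k^4)$, (6) and (7) give $\mathrm{err}_u'\le\mathrm{err}_u$.

*II. Appending a source.* Nothing changes unless a new group $m$ is completed. In that case $X'\ge X$, and

$$\varepsilon-\varepsilon'=r_m'g_m'\ge u\kappa_m'/(128m^3).$$

Also $Z'=Z$ outside $\mathcal F_m'$. By (1) and Lemma 5.3, the last term of (6) is at most $2u^2\delta_m\kappa_m'\Theta'$. This is no larger than $(\varepsilon-\varepsilon')\Theta'$.

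*III. Raising $a_2$.* No $g_k$ in (5) decreases, and the certificates are unchanged.

*IV. Raising $a_1$.* For $u\in(0,1)$, let $P(u)$ and $Q(u)$ be the errors conditional on $x_1\ne t$ and on $x_1=t$, respectively. Neither depends on $a_1$.

The duel keeps $x_1$ with probability at least $1/2$, so (1) gives $P(u)\ge\Theta/2$. When $x_1=t$, the duel errs with probability at most $u^2/8$ by (4). Hence (3) gives $Q(u)\le u\Theta/4+u^2\Theta/2\le u\Theta$. Averaging over $u$,

$$\mathrm{err}=\int_0^\beta\Big(P(u)+\frac{1-\beta}\beta Q(u)\Big)du .$$

This is locally absolutely continuous in $\beta$. Almost everywhere, its derivative is at least

$$P(\beta)-\beta^{-2}\int_0^\beta Q(u)\,du\ge\Theta/2-\Theta/2=0.$$

So decreasing $\beta$ does not increase the error. □

### 6.2 Convergence

**LEMMA 6.1.** *If all sources are good, then $\theta_k\le16k\,e^{-J_k/128}$, where $J_k=\Lambda_k(p)$.* □

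PROOF. We may assume $J_k\ge16$. By Lemma 5.1(2), except with probability $4ke^{-J_k/2}$, the winner is $t$ and the runner-up's shortfall is at least $J_k$.

We claim that $\Lambda_k(1/D_k)\ge J_k/4$ except with probability $e^{-J_k/32}$. This is immediate if $\alpha_k\ge3/4$. Otherwise put $\gamma=\sqrt{\alpha_k}-\sqrt{(1-\alpha_k)p}$, and define $q>p$ by $\sqrt{(1-\alpha_k)q}=\sqrt{\alpha_k}-\gamma/2$. Then $J_k\le k\gamma^2/4$ and $\Lambda_k(q)\ge J_k/4$. It suffices that $D_k\ge1/q$, which is automatic if $q\ge1$.

Let $q<1$. A good witness is kept and true with probability at least $p/4$. So while $K<1+1/q$ distinct values have been kept, the next witness supplies a new one with probability at least

$$(1+p-Kp)/4\ge(1-p/q)/4.$$

The corresponding binomial variable with $k$ trials has mean

$$\nu=\frac{k(q-p)}{4q}\ge\frac{k(\sqrt q-\sqrt p)^2}{4q}\ge\frac{k\gamma^2}{16q}\ge\frac{J_k}{4q}\ge\frac4q .$$

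It is below $1+1/q\le\nu/2$ with probability at most $e^{-\nu/8}\le e^{-J_k/32}$. This proves the claim. Therefore

$$\theta_k\le e^{-(J_k/4-\tau_k)/32}+4ke^{-J_k/2}+e^{-J_k/32}\le16k\,e^{-J_k/128}.\qquad\square$$

PROOF OF THEOREM 4.1(2) AND (3). By monotonicity we may take $S=G$, where in (3) $G$ is the set of the $n$ sources in the statement. Monotonicity also gives $\mathrm{err}\le\beta$. By (2), (3) and $\varepsilon\le\beta$,

$$\mathrm{err}\le\int_0^1\min\{1,2\Theta/u\}\,du+\Theta\le4\sqrt\Theta .$$

With Lemma 6.1, this yields

$$\sum_kJ_k\le256\ln(1/\mathrm{err})+O(\ln^2(2n)).$$

For a good accuracy $a$, define

$$\gamma(a)=\sqrt a-\sqrt{(1-a)p},\qquad\iota(a)=\omega(a)\min\{\gamma(a)^2/4,\,1/32\},$$

where $\omega(a)=\max\{1,-\ln(12(1-a))\}$. The function $\iota$ is nondecreasing, and $J_k=k\,\iota(\alpha_k)$.

Put $H=\sum_i\iota(a_i)$. Charge each rank $i$ to the largest complete group $k$ with $7k-3\le i$. Group $k$ receives at most $13k$ ranks, and at most six ranks are uncharged. Also $6\iota(a_1)\le1+\ln(1/\beta)$. Hence

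$$H\le6\iota(a_1)+13\sum_kJ_k\le3329\ln(1/\mathrm{err})+O(\ln^2(2n)).\tag{8}$$

Under the hypothesis of (3), $\gamma(a_i)\ge\zeta/2$, so $H\ge\zeta^2n/32$. This proves (3).

For (2), exchange the names of $t$ and a most popular false value. Let $\mathsf P,\mathsf P'$ be the laws of the input before and after the exchange. A rule that commutes with renaming has the same error under both. The standard Bhattacharyya bound therefore gives

$$\mathrm{err}^*\ge\tfrac12\sum_x\min\{\mathsf P(x),\mathsf P'(x)\}\ge\tfrac14\Big(\sum_x\sqrt{\mathsf P(x)\mathsf P'(x)}\Big)^2=\tfrac14\prod_i\big(1-\gamma(a_i)^2\big)^2 .$$

If $\gamma(a)^2\le1/8$, then $-\ln(1-\gamma(a)^2)\le2\gamma(a)^2\le8\iota(a)$. Otherwise, since $\gamma(a)^2\le a$,

$$-\ln(1-\gamma(a)^2)\le\omega(a)+\ln12\le112\,\iota(a).$$

Thus $\mathrm{err}^*\ge\frac14e^{-224H}$. Combine this with (8), noting that $224\cdot3329<10^6$. □

## 7. SOURCE SELECTION AND PARTIAL COVERAGE

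Suppose each source provides the item independently with some probability, its *coverage*, and does so independently of the values. Run MONOFUSE on the sources that provide the item. As in [5], *recall* is the probability of returning the truth, where an item that nobody provides counts as a failure.

**COROLLARY 7.1.** *For MONOFUSE and every $\pi$:*

1. *Adding a source, or raising its accuracy or coverage, never lowers recall. In particular, when sources are free it is optimal to use all of them.*
2. *Under full coverage, the $m$ most accurate sources form an optimal selection among all sets of at most $m$ sources.* □

PROOF. For (1), couple the sets of providers, condition on them, and apply Theorem 4.1(1). For (2), the sorted accuracies of the top $m$ sources dominate those of any other selection. □

Neither selection rule requires an estimate of $\pi$, or a test of which sources are good.

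## 8. RELATED WORK

The source model and the monotonicity question come from [5], which builds on ACCU [4]. When the likelihoods are known, monotonicity of the Bayes rule is an instance of Blackwell's comparison of experiments [2]. For two alternatives, that rule is the weighted vote of Nitzan and Paroush [10]. Our proof of Theorem 3.1 uses the familiar case in which one weight exceeds all the others combined. Work on jury and ensemble selection [7, 12] likewise uses aggregation with a specified error model.

The literature on jury theorems studies fixed voting rules. Feld and Grofman [6] examine the addition of members to a majority vote. Berend and Sapir [1] prove monotonicity for random odd subcommittees of experts with accuracy above $1/2$. List and Goodin [8] prove that plurality voting converges to the truth with many alternatives. Liu [9] analyzes when additional votes help or hurt. These results do not give monotonicity under the addition of an arbitrary source when the false-value distribution is unknown.

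The closest work in method is monotone learning. Pestov [11] constructed a monotone, universally consistent binary classifier. Bousquet et al. [3] made any learner for finitely many classes monotone, with an additive loss of $O(\sqrt{(\log m)/m})$ on $m$ examples and a constant-factor loss in sample size. We borrow from this work the use of geometrically growing blocks and of a reserve of accuracy that is released gradually. Those results use labeled, identically distributed examples. Here there are no labels, the sources differ, and the reserve must scale with an exponentially small error. The duel, the witnesses and the randomized threshold $u$ address these differences.

## 9. CONCLUSIONS AND RESEARCH AGENDA

For independent sources with known accuracies and a shared false-value distribution, harm from additional sources is avoidable. One model is never hurt by any source and, up to an additive $O(\log^2n)$, achieves a constant fraction of the optimal error exponent on the good sources. Any such model must sometimes disregard a unanimous crowd. Several questions remain.

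**Sharp rates.** We do not know the best constant $c$. Theorem 3.2(1) shows that some prefactor is necessary in Theorem 4.1(2), but it may be possible to make it polynomial or constant.

**Simpler models.** MONOFUSE is randomized and very cautious. We do not know whether a deterministic model can have the same guarantees.

**Weaker assumptions.** Theorem 3.2 shows that neither numerical accuracies nor the shared distribution can simply be dropped. The natural next goal is approximate monotonicity when accuracies are estimated from a gold standard, or when sources copy one another.
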